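# A SHORT PROOF OF THE REGRET BOUNDS FOR GEOMETRIC-STEERING MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric-Steering Muon (GS-Muon) is an online optimizer that inserts a steering displacement between the Newton–Schulz (NS) steps of Muon. Its nonconvex regret bounds, for first-order and zeroth-order access, were obtained by expanding a perturbed matrix cubic and splitting the momentum error into four terms. We give a self-contained proof that needs neither computation. The last NS step multiplies by a positive definite matrix, so alignment with the momentum follows from one trace inequality. The excess of the root-mean-square momentum error over a fixed noise level satisfies one scalar recursion, which covers initialization, drift, bias and noise together. Both regret theorems follow at once, under the original assumptions, with smaller constants and a slightly wider range of steering strengths.

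## 1 INTRODUCTION

Muon updates a weight matrix along the output of a few NS iterations applied to its momentum (Jordan et al., 2024). For losses that change over time, Anonymous (2026) introduced GS-Muon, which displaces the third NS iterate toward the current gradient signal before taking one more NS step. Their main result bounds the cumulative squared gradient norm in terms of the variation of the losses. It has a first-order (FO) form, their Theorem 5.4, and a zeroth-order (ZO) form, their Theorem 5.6.

A proof must address two difficulties. Steering changes the singular vectors, so the usual reduction of NS to a scalar map no longer gives alignment. The momentum also differs from the current gradient because of its initialization, the drift of the gradients, and the bias and noise of the signal.

This paper makes three contributions:

- We prove alignment of the steered update from positivity of the last NS multiplier. This removes the comparison with an unsteered run and the noncommutative cubic expansion (Lemma A.2).
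- We bound the momentum error by completing a square. This removes the unrolled decomposition, the double sums and the separate martingale estimate (Lemma A.3).
- We deduce the FO and ZO bounds in one argument. Every term is at most its original counterpart, and the steering strength may range over $[0,8/27]$ instead of $[0,1/4)$.

## 2 RELATED WORK

**The Original Proof** The only earlier proof of these theorems that we know is that of Anonymous (2026). It rests on their Lemmas B.1, B.2 and B.5–B.7. Their Lemmas B.3 and B.4 concern other geometric properties, so we do not count omitting them as a saving. We keep their bound $9\alpha/8$ on the displacement, their use of loss variation to control gradient drift, their splitting of the ZO estimator, and their final telescoping step. Each is proved again below.

**Finite Newton–Schulz Iterations** Kim & Oh (2026) use the fact that NS preserves the spectral unit ball, and Shulgin et al. (2025) model inexact orthogonalization as an additive error. Peng et al. (2026) and Wang et al. (2026) prove Frobenius-norm alignment for unsteered NS. The closest viewpoint to ours is that of Wang et al., who write the output as the momentum times a positive definite matrix. Both alignment arguments rely on the output sharing the singular vectors of the momentum. We use positivity after that property has been lost.

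**Momentum and Online Estimation** The reduction of descent to a momentum error, and the one-step identity for that error, follow Cutkosky & Mehta (2020), who then unroll the identity. Cutkosky & Orabona (2019) control a squared momentum error one step at a time through a Lyapunov function. The Gaussian estimates are standard (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). The drift bound is the derivative inequality of Landau (1913), with the constant of Hadamard (1914). Gradient-size regret for changing losses is studied by Roy et al. (2019).

## 3 PRELIMINARIES

### 3.1 NOTATION AND SMOOTHNESS

The parameter $W$ is a tuple of matrix blocks of sizes $m_\ell\times n_\ell$. Put $d=\sum_\ell m_\ell n_\ell$ and $k=\sum_\ell\min(m_\ell,n_\ell)$, and identify the parameter space with $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the semidefinite order.

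If $\nabla f$ is $L$-Lipschitz, then $|f(w+u)-f(w)-\langle\nabla f(w),u\rangle|\le\frac L2\|u\|^2$. Applying this to $u$ and $-u$ gives

$$|f(w+u)-f(w-u)-2\langle\nabla f(w),u\rangle|\le L\|u\|^2.\tag{1}$$

### 3.2 ONLINE LEARNING AND REGRET

Fix losses $F_1,\dots,F_T:\mathbb R^d\to\mathbb R$ and a starting point $W_1$. The regret of the iterates $W_t$ is

$$\mathcal R_T=\sum_{t=1}^T\|g_t\|^2,\qquad g_t=\nabla F_t(W_t).$$

Under FO access the learner receives $\hat g_t=g_t$. Under ZO access it receives

$$\hat g_t=\frac{F_t(W_t+\mu z_t)-F_t(W_t-\mu z_t)}{2\mu}\,z_t,\tag{2}$$

where $\mu>0$ and the $z_t\sim\mathcal N(0,I_d)$ are independent. We write $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$.

### 3.3 GEOMETRIC-STEERING MUON

Let $P(A)=\frac12(3I-A^\top A)$, so that an NS step is $A\mapsto AP(A)$. GS-Muon forms the momentum $M_t=\beta M_{t-1}+\hat g_t$, with $M_0=0$. For each block $M$ of $M_t$ it computes

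$$X_0=\frac{M}{\|M\|},\qquad X_{j+1}=X_jP(X_j)\quad(j=0,1,2),\qquad Z=X_3+E,\qquad X_5=ZP(Z).$$

With $H$ the corresponding block of $\hat g_t$, normalized to unit norm, the displacement is

$$E=\alpha\|X_3-X_2\|\,\frac{N}{\|N\|},\qquad N=H-\tfrac12X_3\left(X_3^\top H+H^\top X_3\right).$$

Normalizing a zero matrix returns zero. The blocks $X_5$ form a tuple $U_t$, and $W_{t+1}=W_t-\eta U_t$.

## 4 METHODS

### 4.1 ALIGNMENT BY POSITIVITY

We leave the last multiplier unexpanded:

$$\langle X_0,X_5\rangle=\operatorname{tr}\big(X_0^\top X_3\,P(Z)\big)+\langle X_0,EP(Z)\rangle.\tag{3}$$

The matrix $X_0^\top X_3$ is positive semidefinite, because it is formed before steering. The trace can therefore be bounded below using only the least eigenvalue of $P(Z)$, whether or not the two matrices commute. The direction of $E$ plays no role.

### 4.2 TRACKING ABOVE THE NOISE LEVEL

With exact gradients, the norm of the momentum error obeys $x_t\le\beta(x_{t-1}+\delta_t)$, where $\delta_t$ bounds the gradient drift. Now let the signal have bias at most $b$ and mean-square error at most $\sigma^2$, and define

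$$s=\sigma\sqrt{\frac{1-\beta}{1+\beta}},\qquad \nu=b+s.\tag{4}$$

We show that the same recursion holds for the amount by which the root-mean-square error exceeds $\nu$. The ZO case then needs no separate analysis. Under FO access we take $b=\sigma=0$. Under ZO access we take

$$b=L\mu\sqrt d,\qquad \sigma^2=2(d+1)G^2+\tfrac12L^2\mu^2d(d+2)(d+4),\tag{5}$$

with $L$ and $G$ as in the next section.

## 5 REGRET ANALYSIS

The hypotheses are those of Anonymous (2026).

**Assumption 5.1 (Smoothness and initial gap).** Every $\nabla F_t$ is $L$-Lipschitz, every $F_t$ is bounded below by $F_{\inf}$, and $F_1(W_1)-F_{\inf}\le\Delta$.

**Assumption 5.2 (Gradient bound).** Almost surely, $\|g_t\|\le G$ for all $t$.

**Assumption 5.3 (Variation budget).** The numbers $v_t=\sup_W|F_t(W)-F_{t-1}(W)|$ satisfy $\sum_{t=2}^Tv_t\le V<\infty$.

Both bounds involve the quantity

$$D_T=G+L\eta\sqrt k\,(T-1)+2\sqrt{L(T-1)V}.$$

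**Theorem 5.4 (FO regret).** *Let Assumptions 5.1–5.3 hold, with $\eta>0$, $0\le\beta<1$ and $0\le\alpha\le8/27$. Under FO access,*

$$\mathcal R_T\le\frac{G}{1-3\alpha}\left[\frac{\Delta+V}{\eta}+\frac{L\eta kT}{2}+\frac{2\sqrt k\,\beta}{1-\beta}D_T\right].\tag{6}$$

**Theorem 5.5 (ZO regret).** *Under the same hypotheses and ZO access with any $\mu>0$,*

$$\mathbb E[\mathcal R_T]\le\frac{G}{1-3\alpha}\left[\frac{\Delta+V}{\eta}+\frac{L\eta kT}{2}+\frac{2\sqrt k\,\beta}{1-\beta}D_T+2\sqrt k\,T\nu\right],\tag{7}$$

*where $\nu$ is given by Eqs. (4) and (5).*

*Remark 5.6 (The original statements).* In our notation, Theorems 5.4 and 5.6 of Anonymous (2026) assert, for $0\le\alpha<1/4$, the upper bound

$$\frac{G}{1-4\alpha}\left[\frac{\Delta+V}{\eta}+2L\eta kT+\frac{2\sqrt k\,\beta}{1-\beta}\Big(G+2L\eta\sqrt k\,(T-1)+\sqrt{8L(T-1)V}\Big)+2\sqrt k\,T\nu\right],$$

with $\nu=0$ in the FO case. This dominates Eqs. (6) and (7) term by term, so both theorems follow in full, as do the rates derived from them. Our range also includes $\alpha=0.25$, which appears in their tuning grid but is excluded by their theorems.

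The complete proof is in Appendix A.

## 6 CONCLUSION

The regret bounds for GS-Muon follow from a trace inequality and a scalar recursion, combined with standard smoothness and Gaussian estimates. The constants improve, while the orders in $T$ are unchanged. As in the original proof, only the size of the steering displacement is used. The bounds therefore show that steering preserves convergence, but not that it accelerates it.

## A THEORETICAL ANALYSIS

The hypotheses of Section 5 are in force throughout, under either form of access.

### A.1 ESTIMATION ERROR

**Lemma A.1 (Signal error).** *Almost surely, $\|\mathbb E_t\hat g_t-g_t\|\le b$ and $\mathbb E_t\|\hat g_t-g_t\|^2\le\sigma^2$.*

*Proof.* Only the ZO case needs proof. Write $z=z_t$. The function $F_t$ and its gradient grow at most polynomially, so symmetry of $z$ and Gaussian integration by parts give

$$\mathbb E_t\hat g_t=\mu^{-1}\mathbb E_t[F_t(W_t+\mu z)z]=\mathbb E_t\nabla F_t(W_t+\mu z).$$

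This is within $L\mu\,\mathbb E\|z\|\le b$ of $g_t$.

By Eq. (1),

$$\|\hat g_t-g_t\|\le\|(zz^\top-I)g_t\|+\tfrac12L\mu\|z\|^3.$$

We use the chi-square moments $\mathbb E\|z\|^4=d(d+2)$ and $\mathbb E\|z\|^6=d(d+2)(d+4)$. The first, with rotation invariance, gives $\mathbb E[\|z\|^2zz^\top]=(d+2)I$, and hence $\mathbb E[(zz^\top-I)^2]=(d+1)I$. Squaring the last display, using $(p+q)^2\le2p^2+2q^2$, and taking expectations gives the bound $\sigma^2$. ∎

### A.2 LEMMAS

**Lemma A.2 (Steered update).** *For every realization, $\|U_t\|\le\sqrt k$ and $\langle M_t,U_t\rangle\ge(1-3\alpha)\|M_t\|$.*

*Proof.* If $\|A\|_{\rm op}\le\rho\le\sqrt3$, then

$$\tfrac12(3-\rho^2)I\preceq P(A)\preceq\tfrac32I,\qquad\|AP(A)\|_{\rm op}\le1.\tag{8}$$

The last bound holds because $0\le y(3-y^2)/2\le1$ for $y\in[0,\sqrt3]$.

Fix a block $M\ne0$, since a zero block has zero output. Put $P_j=P(X_j)$. By induction and Eq. (8) with $\rho=1$, for $j\le3$ we have $\|X_j\|_{\rm op}\le1$, and $P_j$ is a polynomial in $X_0^\top X_0$ with $I\preceq P_j\preceq\frac32I$. These polynomials commute, so

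$$S:=X_0^\top X_3=X_0^\top X_0\,P_0P_1P_2\succeq X_0^\top X_0.$$

Thus $S\succeq0$ and $\operatorname{tr}S\ge1$. The bounds on the $P_j$ also give

$$r:=\|E\|\le\alpha\|X_0P_0P_1(P_2-I)\|\le\tfrac98\alpha\le\tfrac13.$$

Apply Eq. (8) to $Z$ with $\rho=1+r$. Since $\frac12(3-\rho^2)=1-r-\frac12r^2\ge1-\frac76r>0$, we obtain

$$\|X_5\|_{\rm op}\le1,\qquad(1-\tfrac76r)I\preceq P(Z)\preceq\tfrac32I.$$

A product of two positive semidefinite matrices has nonnegative trace, so Eq. (3) yields

$$\langle X_0,X_5\rangle\ge(1-\tfrac76r)\operatorname{tr}S-\tfrac32r\ge1-\tfrac83r\ge1-3\alpha.$$

Each block therefore satisfies $\|X_5\|^2\le\min(m_\ell,n_\ell)$ and $\langle M,X_5\rangle\ge(1-3\alpha)\|M\|$. Sum over the blocks, noting that the block norms of $M_t$ add up to at least $\|M_t\|$. ∎

**Lemma A.3 (Momentum error).** *The errors $e_t=(1-\beta)M_t-g_t$ satisfy*

$$\sum_{t=1}^T\mathbb E\|e_t\|\le T\nu+\frac{\beta}{1-\beta}D_T.$$

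*Proof.* We first bound the drift. For $t\ge2$, the function $h=F_t-F_{t-1}$ has a $2L$-Lipschitz gradient and $|h|\le v_t$. Apply Eq. (1) to $h$, with $u$ of length $\tau>0$ in the direction of $\nabla h(w)$. This gives $\|\nabla h(w)\|\le v_t/\tau+L\tau$, and the infimum over $\tau$ is $2\sqrt{Lv_t}$. Since $\|W_t-W_{t-1}\|\le\eta\sqrt k$ by Lemma A.2,

$$\|g_t-g_{t-1}\|\le\delta_t:=L\eta\sqrt k+2\sqrt{Lv_t}.$$

Set $g_0=e_0=0$ and $\delta_1=G$, so that $\|g_t-g_{t-1}\|\le\delta_t$ also holds at $t=1$. By Cauchy–Schwarz, $\sum_{t=1}^T\delta_t\le D_T$.

Now let $x_t=\max\{0,(\mathbb E\|e_t\|^2)^{1/2}-\nu\}$, so $x_0=0$. The momentum update reads

$$e_t=\beta\,(e_{t-1}+g_{t-1}-g_t)+(1-\beta)(\hat g_t-g_t).$$

The vector $e_{t-1}+g_{t-1}-g_t$ is determined before $z_t$ is drawn. Its root-mean-square norm is at most $a:=\nu+x_{t-1}+\delta_t$. Expanding the square and applying Lemma A.1 conditionally gives

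$$\mathbb E\|e_t\|^2\le\beta^2a^2+2\beta(1-\beta)ab+(1-\beta)^2\sigma^2.$$

By Eq. (4) and $s\le\nu\le a$,

$$(1-\beta)^2\sigma^2=2\beta(1-\beta)s^2+(1-\beta)^2s^2\le2\beta(1-\beta)as+(1-\beta)^2\nu^2.$$

Since $b+s=\nu$, these combine to give $\mathbb E\|e_t\|^2\le(\beta a+(1-\beta)\nu)^2$. Hence

$$x_t\le\beta(x_{t-1}+\delta_t).$$

In particular, every $x_t$ is finite. Summing over $t$ gives $(1-\beta)\sum_{t=1}^Tx_t\le\beta D_T$, and the claim follows from $\mathbb E\|e_t\|\le\nu+x_t$. ∎

### A.3 PROOF OF THE REGRET THEOREMS

*Proof of Theorems 5.4 and 5.5.* Put $c=1-3\alpha\in(0,1]$. Since $g_t+e_t$ is a positive multiple of $M_t$, Lemma A.2 gives

$$\langle g_t,U_t\rangle\ge c\|g_t+e_t\|-\sqrt k\,\|e_t\|\ge c\|g_t\|-2\sqrt k\,\|e_t\|.$$

Smoothness gives $F_t(W_{t+1})\le F_t(W_t)-\eta\langle g_t,U_t\rangle+\frac12L\eta^2k$. Therefore

$$c\|g_t\|\le\frac{F_t(W_t)-F_t(W_{t+1})}{\eta}+\frac{L\eta k}{2}+2\sqrt k\,\|e_t\|.\tag{9}$$

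The loss differences sum to

$$F_1(W_1)-F_T(W_{T+1})+\sum_{t=2}^T\big[F_t(W_t)-F_{t-1}(W_t)\big]\le\Delta+V.$$

Sum Eq. (9), take expectations, and insert Lemma A.3. With $\|g_t\|^2\le G\|g_t\|$, this gives Eq. (7). Under FO access the iterates are deterministic and $\nu=0$, which gives Eq. (6). ∎
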